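\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[top=2.5cm, bottom=3cm, left=3cm, right=3cm]{geometry}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\opn}[1]{\left\Vert#1\right\Vert_{\mathrm{op}}}
\newcommand{\dprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sym}{\mathrm{Sym}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\begin{document}
\title{Large Deviations for Sampling by Intersections\\ with Random Subspaces}
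\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability that the intersection with a random $k$ dimensional subspace misrepresents the measure of a subset of the sphere $S^{n-1}$. When $k/n$ is bounded away from one and the set has measure at least $e^{-d}$, with $1\leq d=o(\sqrt k)$, we prove a large deviation principle at speed $k/d^2$ which is uniform over the set and the dimension. For every such set, the rate is the cost of the cheapest linear change of variables that produces the error. It follows that quadric cones are, on this scale, the hardest sets to sample. We also find the sharp exponents in the sampling theorems of Raz (for small deviations) and of Klartag and Regev (for $d\to\infty$). The proof starts from a decoupling identity, which gives a hypercontractive inequality for Radon transforms on the Grassmannian and a direct proof of the Klartag--Regev theorem, as asked for by Grupel.
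\end{abstract}

\section{Introduction}

How often does a random subspace give a wrong estimate for the measure of a subset of the sphere, and what causes the error? Let $A\subseteq S^{n-1}$ be a measurable set of positive measure, and let $H$ be uniformly distributed in the Grassmannian $G_{n,k}$. Write $\sigma$ and $\sigma_H$ for the uniform probability measures on $S^{n-1}$ and $S^{n-1}\cap H$. We are interested in the distribution of
\[X_A=\frac{\sigma_H(A\cap H)}{\sigma(A)}.\]
This is the value at $f=1_A/\sigma(A)$ of the \textit{Radon transform} $R_kf(H)=\int f\,d\sigma_H$.

The question arose in communication complexity. Raz \cite{raz} compared $H$ with $k$ independent points and applied Chernoff's bound; see also Milman and Wagner \cite{mw}. This comparison shows that $\sigma_H(A\cap H)$ differs from $\sigma(A)$ by $t$ or more with probability at most $2e^{-2kt^2}$. Klartag and Regev \cite{kr} treated much smaller sets. For $k=n/2$ and $\sigma(A)\geq e^{-cn^{1/3}}$ they proved that $|X_A-1|\leq 0.1$ outside an event of probability $Ce^{-cn^{1/3}}$, by descending through a chain of hyperplanes. Their application was a lower bound for the Vector in Subspace Problem, whose exact order was recently found by Wang \cite{wang}. Grupel \cite{grupel} computed the singular values of $R_k$ for all $k$ and deduced a bound on the variance of $X_A$. He asked whether these singular values, together with a hypercontractive inequality on $G_{n,k}$, can give a direct proof of the Klartag--Regev theorem. The largest probability that a random hyperplane misses a set of given measure was determined by Ibiapina, Gomes, Pio, Belo and Ferreira \cite{igpbf} in their proof of the double cap conjecture.

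All of these are worst case statements. The tail bounds do not determine the constant in the exponent, and they do not describe the tails of $X_A$ for a given set. We obtain such a description.

There is one simple way for $H$ to err. It may lean towards some directions and away from others, so that a random point of $S^{n-1}\cap H$ looks like a linear image of a uniform point. For a symmetric matrix $M>-\Id$, let $\gamma_M$ be the centered Gaussian measure with covariance $\Id+M$, and let $\sigma_M$ be its radial projection to the sphere. We assign to $M$ the cost
\[I(M)=-\frac k2\log\det(\Id+M)-\frac{n-k}{2}\log\det\left(\Id-\frac{k}{n-k}M\right),\]
with $I(M)=\infty$ unless both matrices are positive definite. For a function $f$ on the sphere and $S\subseteq\bR$ we set
\[J_f(S)=\inf\left\{I(M);\;\tr M=0,\;\int f\,d\sigma_M\in S\right\}.\]
Our main theorem says that linear distortion accounts for all large deviations, however irregular the set may be. We write $S_\eps$ for the open $\eps$-neighborhood of $S$.

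\begin{theorem}\label{thm:main}
For every $0<\eps<1$ there exists $s_0$ with the following property. Let $k\leq(1-\eps)n$ and $d\geq1$, and assume that $s=k/d^2\geq s_0$. Let $f:S^{n-1}\to[0,e^d]$ be measurable with $\int f\,d\sigma=1$. Then for every Borel set $S\subseteq\bR$,
\begin{align*}
\bP(R_kf\in S)&\leq e^{-J_f(S_\eps)+\eps s}+e^{-s/\eps},\\
\bP(R_kf\in S_\eps)&\geq e^{-J_f(S)-\eps s}-e^{-s/\eps}.
\end{align*}
\end{theorem}

The threshold $s_0$ depends on neither $n$ nor $f$; our proof does not give an explicit value for it. The theorem applies to $X_A$ whenever $\sigma(A)\geq e^{-d}$. It reduces the search for the worst set to the Neyman--Pearson lemma. By a \textit{quadric cone} we mean a set $\{x\in S^{n-1};\;\dprod{Nx}{x}\geq0\}$, where $N$ is a symmetric matrix.

\begin{cor}\label{cor:quadric}
For every $0<\eps<1$ there exists $s_0$ such that if $k\leq(1-\eps)n$, $d\geq1$, $s=k/d^2\geq s_0$ and $\sigma(A)\geq e^{-d}$, then for every $t$ there is a quadric cone $Q$ with $\sigma(Q)=\sigma(A)$ and
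\[\bP(X_A\geq t)\leq e^{\eps s}\,\bP(X_Q\geq t-\eps)+e^{-s/\eps}.\]
\end{cor}

In Section \ref{sec:extremal} we evaluate the worst exponent in two regimes, which correspond to the theorems of Klartag and Regev and of Raz. The extremal sets in the two regimes are quite different.

\begin{theorem}\label{thm:sharp}
Consider a sequence of pairs $(n,k)$ with $k\to\infty$ and $\limsup k/n<1$. Put $\kappa=kn/(n-k)$.
\begin{enumerate}
\item[(i)] If $0<t<1$ is fixed, $d\to\infty$ and $d=o(\sqrt k)$, then
\[\sup_{\sigma(A)\geq e^{-d}}\bP\left(|X_A-1|\geq t\right)=\exp\left(-(1+o(1))\frac{\kappa\log^2(1+t)}{4d^2}\right).\]
The exponent is attained by a spherical cap.
\item[(ii)] If $t\to0$ and $kt^2\to\infty$, then
\[\sup_A\bP\left(|\sigma_H(A\cap H)-\sigma(A)|\geq t\right)=\exp\left(-(\pi+o(1))\kappa t^2\right).\]
The exponent is attained by $\{x_1^2+\cdots+x_m^2\geq x_{m+1}^2+\cdots+x_{2m}^2\}$, where $m=\lfloor n/2\rfloor$.
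\end{enumerate}
\end{theorem}

Our starting point, in Section \ref{sec:radon}, is an identity which turns the Radon transform of a polynomial of degree $2\ell$ into a multilinear form in only $\ell$ independent random matrices. Its first consequence is an answer to Grupel's question.

\begin{theorem}\label{thm:hyper}
There are universal constants $c,C>0$ for which the following holds.
\begin{enumerate}
\item[(i)] If $k\leq n/2$, $f$ is a spherical harmonic of degree $2\ell\geq2$, and $2\leq q\leq k/\ell$, then
\[\norm{R_kf}_{L^q(G_{n,k})}\leq(Cq)^{\ell/2}\norm{R_kf}_{L^2(G_{n,k})}.\]
\item[(ii)] If $1\leq k\leq n$, $d\geq1$, and $f:S^{n-1}\to[0,e^d]$ has mean one, then for $0<t<1$,
\[\bP(|R_kf-1|\geq t)\leq Ce^{-ckt^2/d^2}.\]
\end{enumerate}
\end{theorem}

Part (ii) contains the theorem of Klartag and Regev, and what is new about it is the proof. They mention in \cite{kr} a direct argument on the Grassmannian that reaches only $n^{1/4}$. The point of part (i) is that the exponent $\ell/2$ is a quarter of the degree, whereas the usual hypercontractive inequality gives at best half of the degree.

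To prove Theorem \ref{thm:main} we approximate $f$ by a polynomial in Section \ref{sec:poly}. In Section \ref{sec:finite} we show that, outside a negligible event, $R_kf$ is determined by boundedly many linear functionals of the orthogonal projection onto $H$. Section \ref{sec:projection} treats the large deviations of these functionals. The combination of a regularity lemma with a finite dimensional principle follows the plan of Chatterjee and Varadhan \cite{cv} for random graphs. It is also close in spirit to the tail estimates for Gaussian chaos of Ledoux \cite{ledoux90} and Lata{\l}a \cite{latala}.

\section{The Radon Transform and Decoupling}\label{sec:radon}

The letters $c,C$ denote positive universal constants. We write $|\cdot|$ for the Euclidean norm, and also for the Hilbert--Schmidt norm of a matrix, a linear map or a tensor. The space $\Sym$ of symmetric $n\times n$ matrices carries the product $\dprod{A}{B}=\tr AB$. Functions on the sphere are extended to $\bR^n$ by $f(z)=f(z/|z|)$. We write $\gamma=\gamma_0$, and $\norm{\cdot}_q$ is the $L^q$ norm with respect to the standard Gaussian measure.

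Let $G$ be an $n\times k$ matrix with independent standard Gaussian columns $z_1,\ldots,z_k$, and denote its law by $\bP$.

\begin{defi}
A probability measure $\nu$ on $\bR^{n\times k}$ is $h$-admissible if it is invariant under $G\mapsto GO$ for all $O\in O(k)$, and $d\nu/d\bP\leq e^h$.
\end{defi}

The definition makes sense for all $k$. When $k\leq n$ we take $H$ to be the span of the columns. Then $H$ is uniform and independent of $G^TG$, and given $H$ the direction of $z_1$ has law $\sigma_H$. Hence, if $E\subseteq G_{n,k}$ has probability at least $e^{-h}$, the measure $\nu=\bP(\,\cdot\mid H\in E)$ is $h$-admissible and
\begin{equation}\label{eq:lift}
\bE_\nu f(z_1)=\bE\left[R_kf(H)\mid H\in E\right]
\end{equation}
for every bounded $f$ on the sphere.

For $f\in L^2(\gamma)$, let $f_m$ be its component in the Hermite polynomials of degree $m$, and let $f_{\leq m}=f_0+\cdots+f_m$. We regard the constant tensor $T_\ell=\nabla^{2\ell}f_{2\ell}/(2^\ell\ell!)$ as a symmetric $\ell$-linear form on $\Sym$. Since $|\nabla^{2\ell}f_{2\ell}|^2=(2\ell)!\norm{f_{2\ell}}_2^2$, we have $|T_\ell|\leq\norm{f_{2\ell}}_2$. For $\ell\leq k$ we choose $\ell$ disjoint groups of $b=\lfloor k/\ell\rfloor$ columns, and set
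\[W_i=\frac1b\sum_{a\text{ in group }i}z_az_a^T-\Id,\qquad i=1,\ldots,\ell.\]

\begin{prop}\label{prop:decouple}
Let $\nu$ be $h$-admissible for some $h$. Then $\bE_\nu f_m(z_1)=0$ for odd $m$, and for $1\leq\ell\leq k$,
\[\bE_\nu f_{2\ell}(z_1)=\bE_\nu T_\ell(W_1,\ldots,W_\ell).\]
In addition, $\int f_{2\ell}\,d\gamma_M=T_\ell(M,\ldots,M)$.
\end{prop}

\begin{proof}
The odd case follows from the symmetry $G\mapsto-G$. By linearity we may take $f_{2\ell}(z)=\mathrm{He}_{2\ell}(\dprod zu)$, where $|u|=1$ and $\mathrm{He}_m$ is the monic Hermite polynomial. Then $T_\ell(M_1,\ldots,M_\ell)=(2\ell-1)!!\prod_i\dprod{M_iu}{u}$. The vector $\xi=G^Tu$ has a rotationally invariant law under $\nu$, so
\[\bE_\nu e^{\dprod a\xi-|a|^2/2}=\sum_{m\geq0}c_m|a|^{2m},\qquad a\in\bR^k,\]
for some numbers $c_m$. Comparing the coefficients of $a_1^{2\ell}$ and of $a_1^2\cdots a_\ell^2$ gives
\[\bE_\nu\mathrm{He}_{2\ell}(\xi_1)=(2\ell)!\,c_\ell,\qquad\bE_\nu\prod_{i=1}^\ell(\xi_i^2-1)=2^\ell\ell!\,c_\ell.\]
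The ratio of the two constants is $(2\ell-1)!!$. The columns are exchangeable, so we may average the second identity over the choices of one column from each group. The last statement follows from $\int e^{a\dprod zu-a^2/2}d\gamma_M(z)=e^{a^2\dprod{Mu}u/2}$.
\end{proof}

Under $\bP$ the matrices $W_i$ are independent. We need the following vector valued form of the Hanson--Wright inequality.

\begin{prop}\label{prop:hw}
Let $\cL$ be a linear map from $\Sym$ to a Euclidean space, let $q\geq2$, and put $\alpha=\sqrt{q/b}+q/b$. Then
\begin{equation}\label{eq:hw}
\norm{\cL W_1}_q\leq C\left(b^{-1/2}+q^{1/2}b^{-3/4}\right)|\cL|+C\alpha\opn{\cL}.
\end{equation}
In particular $\norm{\cL W_1}_q\leq C\alpha|\cL|$, and every $\ell$-linear form $T$ satisfies
\begin{equation}\label{eq:multi}
\norm{T(W_1,\ldots,W_\ell)}_q\leq(C\alpha)^\ell|T|.
\end{equation}
\end{prop}

\begin{proof}
We use the Gaussian inequality $\norm{F-\bE F}_q\leq C\sqrt q\norm{\nabla F}_q$ for locally Lipschitz $F$ (see \cite{pisier}), and the identity $\bE\dprod A{W_1}^2=2|A|^2/b$ for $A\in\Sym$. Let $G_1$ be the $n\times b$ matrix formed by the first group, and let $F=|\cL W_1|$. Then
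\[\bE F\leq\sqrt{2/b}\,|\cL|,\qquad|\nabla F|\leq\frac2b\,\psi,\qquad\text{where }\psi=\sup_{|u|=1}|(\cL^*u)G_1|.\]
The function $\psi$ is $\opn\cL$-Lipschitz, so $\norm\psi_q\leq\bE\psi+C\sqrt q\opn\cL$. Writing $A_i=\cL^*e_i$ we have
\[\frac{\psi^2}b=\sup_{|u|=1}\Big(|\cL^*u|^2+\sum_{i,j}u_iu_j\tr(A_iA_jW_1)\Big)\leq\opn\cL^2+\Big(\sum_{i,j}\left(\tr(A_iA_jW_1)\right)^2\Big)^{1/2}.\]
Since $\sum_{i,j}|A_iA_j|^2\leq|\cL|^4$, the last term has expectation at most $\sqrt{2/b}\,|\cL|^2$. Thus $\bE\psi\leq\sqrt b\opn\cL+2b^{1/4}|\cL|$, and \eqref{eq:hw} follows. For \eqref{eq:multi}, substitute the matrices one at a time. Given $W_1,\ldots,W_{i-1}$, the tensor $T(W_1,\ldots,W_i,\cdot,\ldots,\cdot)$ equals $\cL W_i$ for a map with $|\cL|=|T(W_1,\ldots,W_{i-1},\cdot,\ldots,\cdot)|$.
\end{proof}

If $\nu$ is $h$-admissible then $\bE_\nu|F|\leq e^{h/q}\norm F_q$. Choosing $q=2+h/\ell$ in the two propositions, we obtain for $1\leq\ell\leq k$
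\begin{equation}\label{eq:level}
|\bE_\nu f_{2\ell}(z_1)|\leq\left(C(\sqrt r+r)\right)^\ell\norm{f_{2\ell}}_2,\qquad r=\frac{h+\ell}k.
\end{equation}
For high degrees we use the singular values instead. Let $\mathcal R_kf(G)$ be the average of $f(Gu)$ over $u\in S^{k-1}$. Since $\bE f(Gu)f(Gv)=\sum_m\dprod uv^m\norm{f_m}_2^2$ for unit vectors $u,v$,
\begin{equation}\label{eq:singular}
\norm{\mathcal R_kf}_2^2=\sum_{\ell\geq0}\norm{f_{2\ell}}_2^2\prod_{i=0}^{\ell-1}\frac{2i+1}{2i+k}.
\end{equation}
The products are the limits as $n\to\infty$ of the eigenvalues found in \cite{grupel}. By invariance, $\bE_\nu f(z_1)=\bE_\nu\mathcal R_kf$.

Finally, suppose that $0\leq f\leq e^d$ and $\int f\,d\gamma=1$. Nelson's hypercontractive inequality gives $\norm{f_{2\ell}}_2\leq(q-1)^\ell\norm f_{q/(q-1)}\leq(q-1)^\ell e^{d/q}$ for $q\geq2$. With $q=2+d/\ell$ this is the standard bound
\begin{equation}\label{eq:levelf}
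\norm{f_{2\ell}}_2\leq\left(e(1+d/\ell)\right)^\ell.
\end{equation}

\begin{prop}\label{prop:truncate}
There are universal constants $c_1,C_1$ with the following property. Let $1\leq h,d\leq c_1k$, and put $\tau=d\sqrt{h/k}$. Let $\nu$ be $h$-admissible, and let $f:\bR^n\to[0,e^d]$ have $\int f\,d\gamma=1$. Then for all $L\geq0$,
\[|\bE_\nu(f-f_{\leq2L})(z_1)|\leq e^{-c_1k}+\sum_{\ell>L}\min\left\{\frac14+\frac{C_1\tau}{\sqrt\ell},\;C_1\tau\sqrt\ell\right\}^\ell.\]
In particular, if $\tau\leq c$ and $L\in\{0,1\}$, the left hand side is at most $C\tau^{L+1}$.
\end{prop}

\begin{proof}
For $\ell\leq c_1k$, inequalities \eqref{eq:level} and \eqref{eq:levelf} bound the contribution of $f_{2\ell}$ by the $\ell$-th power of $C\sqrt r(1+d/\ell)$. We have $r\leq2c_1$ and $r\leq2h\ell/k$. For small enough $c_1$ this gives both bounds in the minimum.

Let $g$ be the sum of the remaining components, and let $\ell_1=\lfloor c_1k\rfloor+1\leq2c_1k$. For $\ell\geq\ell_1$ the product in \eqref{eq:singular} is at most $(2\ell_1/k)^{\ell_1}\leq e^{-4c_1k}$, provided that $4c_1\leq e^{-4}$. Hence
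\[|\bE_\nu g(z_1)|\leq e^{h/2}\norm{\mathcal R_kg}_2\leq e^{h/2}e^{-2c_1k}\norm f_2\leq e^{-c_1k}.\]
For the last statement, use the second bound in the minimum for $L+1$ of the factors and the first bound for the others, and note that $e^{-c_1k}\leq C/k\leq C\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hyper}]
(i) Let $F$ be the homogeneous harmonic polynomial extending $f$. It is a Hermite polynomial of degree $2\ell$. Proposition \ref{prop:decouple} applies to $\bP(\,\cdot\mid H\in E)$ for every $E$ of positive probability, and therefore
\[\bE|z_1|^{2\ell}\cdot R_kf(H)=\bE[F(z_1)\mid H]=\bE[T_\ell(W_1,\ldots,W_\ell)\mid H].\]
From $\bE|z_1|^{2m}=\prod_{i<m}(n+2i)$ we get $\norm F_2\leq C^\ell\,\bE|z_1|^{2\ell}\norm f_{L^2(\sigma)}$. By Jensen's inequality and \eqref{eq:multi},
\[\norm{R_kf}_{L^q}\leq(Cq\ell/k)^{\ell/2}\norm f_{L^2(\sigma)}.\]
On the other hand, by \cite[Section 6]{grupel},
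\begin{equation}\label{eq:grupel}
\frac{\norm{R_kf}_{L^2}^2}{\norm f_{L^2(\sigma)}^2}=\prod_{i=0}^{\ell-1}\frac{(2i+1)(2i+n-k)}{(2i+k)(2i+n-1)}.
\end{equation}
For $2\ell\leq k\leq n/2$ this is at least $\ell!/(4k)^\ell\geq(c\ell/k)^\ell$.

(ii) Let $h=ckt^2/d^2$ with $c$ small. We may assume that $h\geq1$. If one of the events $\{R_kf\geq1+t\}$, $\{R_kf\leq1-t\}$ had probability at least $e^{-h}$, then \eqref{eq:lift} and Proposition \ref{prop:truncate} with $L=0$ would give $t\leq C\tau=C\sqrt c\,t$. This is false for small $c$.
\end{proof}

\section{Approximation by Polynomials}\label{sec:poly}

The expansion of the previous section is useful only when $h/k$ is small. For sets of constant measure, Theorem \ref{thm:main} concerns events of probability $e^{-\Lambda k}$ with $\Lambda$ arbitrarily large. The next two propositions allow us to deal with them.

\begin{prop}\label{prop:lp}
Let $\nu$ be $\Lambda k$-admissible, and let $p=160(\Lambda+3)$. Then $\bE_\nu|g(z_1)|\leq4\norm g_p$ for every $g\in L^p(\gamma)$.
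\end{prop}

\begin{proof}
By integrating the tails of $|g|$, it suffices to show that
\[\nu(z_1\in B)\leq3e^{-v}\qquad\text{whenever }\gamma(B)=e^{-pv/2}.\]
This is trivial for $v<1$. For $v>k$ it follows from $\nu(z_1\in B)\leq e^{\Lambda k}\gamma(B)$. Assume that $1\leq v\leq k$, and let $u_1,\ldots,u_N$ be uniform points of $S^{k-1}$, independent of each other and of $G$, where $N=\lfloor k/v\rfloor$.

Let $\Omega$ be the event $\sum_iu_iu_i^T\leq40\,\Id$. We have $\bE e^{k\dprod{u_1}y^2/4}\leq\sqrt2$ for a unit vector $y$. A union bound over a $1/4$-net with $9^k$ points shows that $\Omega$ fails with probability at most $9^k2^{k/2}e^{-5k}\leq e^{-2k}$.

The Gaussian Brascamp--Lieb inequality, in the form of \cite[Theorem 1]{cdp}, states that if $Y_1,\ldots,Y_N$ are jointly Gaussian standard vectors whose joint covariance is at most $\lambda\,\Id$, then $\bE\prod g_i(Y_i)\leq\prod\norm{g_i}_\lambda$ for $g_i\geq0$. Thus for fixed $u_i$ in $\Omega$,
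\[\bP(Gu_1,\ldots,Gu_N\in B)\leq\gamma(B)^{N/40}\leq e^{-(\Lambda+3)k}.\]
On the other hand, for a fixed $G$ with $\mathcal R_k1_B(G)\geq e^{-v}$, the probability that $\Omega$ holds and that all the $Gu_i$ lie in $B$ is at least $e^{-k}-e^{-2k}\geq e^{-2k}$. By Fubini's theorem, $\bP(\mathcal R_k1_B\geq e^{-v})\leq e^{-(\Lambda+1)k}$. Therefore $\nu(z_1\in B)=\bE_\nu\mathcal R_k1_B\leq e^{-v}+e^{-k}\leq2e^{-v}$.
\end{proof}

Let $U_tf=\sum_me^{-mt}f_m$ be the Ornstein--Uhlenbeck semigroup. The following is a soft, dual form of heat smoothing on tail spaces, which was studied by Mendel and Naor \cite{mn}.

\begin{prop}\label{prop:jackson}
For $p\geq2$ and $\delta,\eta>0$ there exists $L$, independent of $n$, such that whenever $\norm f_p\leq1$ there is a polynomial $\varphi$ of degree at most $2L$ with $\norm{U_\delta f-\varphi}_p\leq\eta$.
\end{prop}

\begin{proof}
Let $p'$ be the conjugate exponent. If the statement fails then, by duality, for every $L$ there are functions $f,g$ on some $\bR^n$ with $\norm f_p,\norm g_{p'}\leq1$, such that $g$ is orthogonal to the polynomials of degree at most $2L$, and $u_L(t)=\int gU_tf\,d\gamma$ satisfies $u_L(\delta)\geq\eta$. By Stein's theorem \cite[Chapter III]{stein}, $U_t$ extends to a holomorphic family of contractions of $L^p$ in the sector $|\arg t|<\pi/p$. So the $u_L$ are holomorphic and bounded by one in this sector. By hypercontractivity there is $t_0=t_0(p)$ with $\norm{U_{t_0}g}_2\leq1$. Hence $|u_L(t)|\leq e^{-2L(t-t_0)}\to0$ for real $t>t_0$. By Vitali's theorem $u_L(\delta)\to0$, a contradiction.
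\end{proof}

\begin{prop}\label{prop:poly}
For $0<\eps<1\leq\Lambda$ there exist $L,K,s_0$ with the following property. Let $d\geq1$, and let $f:\bR^n\to[0,e^d]$ have $\int f\,d\gamma=1$. Then there is a polynomial $\varphi$ of degree at most $2L$, with $\norm{\varphi_{2\ell}}_2\leq Kd^\ell$ for all $\ell$, such that:
\begin{enumerate}
\item[(a)] $|\bE_\nu(f-\varphi)(z_1)|\leq\eps$ for all $k\geq s_0d^2$ and every $(\Lambda k/d^2)$-admissible $\nu$;
\item[(b)] $|\int(f-\varphi)\,d\gamma_M|\leq\eps$ whenever the relative entropy $D(\gamma_M\|\gamma)$ is less than $\Lambda/d^2$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) If $d^2\geq\Lambda/c_1$, then Proposition \ref{prop:truncate} applies with $\tau=\sqrt\Lambda$. Its right hand side is at most $e^{-c_1k}+2^{-L}$ for large $L$. We take $\varphi=f_{\leq2L}$ and use \eqref{eq:levelf}.

Otherwise, $f$ is bounded by a constant $K_0=K_0(\Lambda)$ and $\nu$ is $\Lambda k$-admissible. Let $g=f-U_\delta f$, so that $|g|\leq K_0$, and let $\Psi=\mathcal R_2g$ be its average over great circles. For $k=2$ the product in \eqref{eq:singular} is at most $\ell^{-1/2}$. Hence
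\[\norm\Psi_2^2\leq K_0^2\sup_{\ell\geq1}\ell^{-1/2}(1-e^{-2\ell\delta})^2\leq K_0^2\sqrt{2\delta}.\]
Let $k'=\lfloor k/2\rfloor\geq k/3$. By invariance, $k'\bE_\nu g(z_1)=\bE_\nu\sum_{i\leq k'}\Psi(z_{2i-1},z_{2i})$. The summands are independent under $\bP$, so Jensen's inequality gives, for $a>0$,
\[\pm\bE_\nu g(z_1)\leq\frac{\Lambda k}{ak'}+\frac1a\log\bE e^{\pm a\Psi}\leq\frac{3\Lambda}a+e^{aK_0}\norm\Psi_2.\]
Choose $a$ and then $\delta$ so that this is at most $\eps/2$. With $p$ as in Proposition \ref{prop:lp}, Proposition \ref{prop:jackson} provides $\varphi$ of bounded degree with $\norm{U_\delta f-\varphi}_p\leq\eps/8$. Then $|\bE_\nu(U_\delta f-\varphi)(z_1)|\leq\eps/2$ and $\norm\varphi_2\leq K_0+1$.

(b) The polynomial $\varphi$ does not depend on $k$, so we may let $k\to\infty$ with everything else fixed. The density of $\gamma_M^{\otimes k}$ with respect to $\bP$ is a function of $GG^T$. By the law of large numbers, it is at most $\frac12e^{\Lambda k/d^2}$ on an event whose $\gamma_M^{\otimes k}$-probability tends to one. Conditioning $\gamma_M^{\otimes k}$ on this event gives, for large $k$, an admissible measure $\nu$ as in (a), and $\bE_\nu(f-\varphi)(z_1)\to\int(f-\varphi)\,d\gamma_M$.
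\end{proof}

\section{Reduction to Finitely Many Quadratic Forms}\label{sec:finite}

From now on $k<n$. Let $P_H$ be the orthogonal projection onto $H$, and set
\[W_H=\frac nkP_H-\Id=\bE[z_1z_1^T-\Id\mid H].\]
This matrix is traceless and has mean zero. With $\theta=k/(n-k)$ we have $I(M)=\tr j(M)$, where for $-1<m<1/\theta$,
\begin{equation}\label{eq:j}
j(m)=\frac k2\big(m-\log(1+m)\big)+\frac k{2\theta}\big(-\theta m-\log(1-\theta m)\big).
\end{equation}
Both summands are nonnegative, and the first one gives $I(M)\geq kD(\gamma_M\|\gamma)$. Since $m-\log(1+m)\geq m^2/(2+2|m|)$, we also have
\begin{equation}\label{eq:hs}
|M|^2\leq C(1+I(M)/k)\,I(M)/k.
\end{equation}

\begin{prop}\label{prop:finite}
For $0<\eps<1\leq\Lambda$ there exist $K,s_0$ with the following property. Let $f:S^{n-1}\to[0,e^d]$ have mean one, where $d\geq1$ and $s=k/d^2\geq s_0$. Then there are an orthogonal projection $\Pi$ on $\Sym$ of rank at most $K$ and a polynomial
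\[\Phi(M)=\sum_{0\leq\ell\leq K}T_\ell(\Pi M,\ldots,\Pi M),\qquad|T_\ell|\leq Kd^\ell,\]
such that:
\begin{enumerate}
\item[(a)] outside an event of probability $3e^{-\Lambda s}$, we have $|R_kf(H)-\Phi(W_H)|\leq\eps$ and $|\Pi W_H|\leq K/d$;
\item[(b)] if $I(M)<\Lambda s$, then $|\int f\,d\sigma_M-\Phi(M)|\leq\eps$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $\varphi$ and $L$ from Proposition \ref{prop:poly} with $\eps/3$ in place of $\eps$, and let $T_\ell$ be the tensors of $\varphi$. Constants denoted by $K_1$ depend only on $\eps$ and $\Lambda$. Let $\eta>0$ be a small parameter.

For $1\leq\ell\leq L$, view $T_\ell$ as a linear map from $\Sym$ to the $(\ell-1)$-linear forms. Let $\Pi$ be the projection onto the span of all the singular vectors of these maps whose singular value is at least $\eta d^\ell$. Its rank is at most $K_1/\eta^2$. We have the telescoping sum
\[T_\ell-T_\ell(\Pi\,\cdot,\ldots,\Pi\,\cdot)=\sum_{i=1}^\ell S_i,\]
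where $S_i$ has $\Pi$ in the first $i-1$ arguments and $\Id-\Pi$ in the $i$-th one. Then $|S_i|\leq K_1d^\ell$. By the symmetry of $T_\ell$, the operator norm of $S_i$ as a linear map of its $i$-th argument is at most $\eta d^\ell$.

If $I(M)<\Lambda s$, then $D(\gamma_M\|\gamma)<\Lambda/d^2$, and $|M|\leq K_1/d$ by \eqref{eq:hs}. So $|S_i(M,\ldots,M)|\leq K_1\eta$, and (b) follows for small $\eta$ from Propositions \ref{prop:decouple} and \ref{prop:poly}(b).

We turn to (a). Put $h=\Lambda s$, which we may assume to be at least $2L+2$. Let $\nu=\bP(\,\cdot\mid H\in E)$, where $\bP(E)\geq e^{-h}$. Then $\norm F_{L^h(\nu)}\leq e\norm F_h$ for all $F$. Use Proposition \ref{prop:hw} with $q=h$ and $b\geq k/(2L)$, for which $\alpha\leq K_1/d$. Substituting $W_i$ first, by \eqref{eq:hw}, and the other matrices by \eqref{eq:multi}, we get
\[\bE_\nu|S_i(W_1,\ldots,W_\ell)|\leq K_1\left(s^{-1/2}+k^{-1/4}+\eta\right).\]
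Fix $\eta$ small. For large $s$, identity \eqref{eq:lift} and Propositions \ref{prop:decouple} and \ref{prop:poly}(a) now give
\begin{equation}\label{eq:almost}
\Big|\bE_\nu R_kf(H)-\sum_{\ell\leq L}\bE_\nu T_\ell(\Pi W_1,\ldots,\Pi W_\ell)\Big|\leq\frac{2\eps}3,
\end{equation}
where each $\ell$ has its own division into groups. From here on the rank of $\Pi$ is bounded by $K_1$.

It remains to replace each $W_i$ by $W_H=\bE[W_i\mid H]$. Proposition \ref{prop:hw} and Jensen's inequality give
\begin{equation}\label{eq:tight}
\norm{\Pi W_H}_h\leq\norm{\Pi W_i}_h\leq K_1/d.
\end{equation}
Let $A\in\Sym$ with $|A|=1$. We claim that the variables $\dprod{Az_a}{z_a}$ have nonpositive covariances given $H$. Write $x_a=z_a/|z_a|$ and $t=\dprod{x_1}{x_2}$. Given $H$ and $G^TG$, the pair $(x_1,x_2)$ is uniform among the pairs of unit vectors in $H$ with inner product $t$. So, with $\bar A=\tr(AP_H)/k$,
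\[\bE\left[\dprod{Ax_2}{x_2}-\bar A\mid H,G^TG,x_1\right]=\frac{kt^2-1}{k-1}\left(\dprod{Ax_1}{x_1}-\bar A\right).\]
The claim follows because $H,|z_1|,|z_2|,t$ are independent and $\bE t^2=1/n\leq1/k$. Since $\nu$ and $\bP$ have the same conditional law given $H$,
\[\bE_\nu\dprod A{W_i-W_H}^2\leq\frac1b\,\bE_\nu\left(\dprod{Az_1}{z_1}-\tr A\right)^2\leq\frac{K_1}k.\]
In the last step we applied \eqref{eq:level}, with $h\leq\Lambda k$, to a polynomial of degree four whose $L^2(\gamma)$ norm is at most $C$. Summing over a basis gives $\bE_\nu|\Pi(W_i-W_H)|^2\leq K_1/k$. By \eqref{eq:tight} and H\"older's inequality, replacing one argument of $T_\ell$ in \eqref{eq:almost} changes the expectation by at most $K_1d^\ell k^{-1/2}d^{-(\ell-1)}=K_1s^{-1/2}$.

For large $s$ we conclude that $|\bE[R_kf-\Phi(W_H)\mid H\in E]|<\eps$ for every $E$ of probability at least $e^{-h}$. Hence each of the events $\{\pm(R_kf-\Phi(W_H))>\eps\}$ has probability less than $e^{-h}$. By \eqref{eq:tight} and Markov's inequality, $\bP(|\Pi W_H|>eK_1/d)\leq e^{-h}$.
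\end{proof}

\section{Large Deviations of a Random Projection}\label{sec:projection}

In this section we compute the Laplace transform $Z(B)=\bE e^{\dprod B{W_H}}$ and prove Theorem \ref{thm:main}. This is a spherical integral. Its asymptotics for matrices of bounded rank are due to Guionnet and Ma\"ida \cite{gm} and Guionnet and Husson \cite{gh}. We need a version in which $B$ has arbitrary rank and $k/n$ may tend to zero, so we give a proof.

Throughout the section we consider sequences $n,k,s$ with $s\to\infty$, $s\leq k$ and $\theta=O(1)$. Then $\kappa=k(1+\theta)$ is of order $k$. By \eqref{eq:j},
\[j'(m)=\frac k2\left(\frac1{1-\theta m}-\frac1{1+m}\right),\qquad j''(m)\geq\frac k{2(1+m)^2},\qquad j''(0)=\frac\kappa2.\]
Let $j^*$ be the Legendre transform of $j$, and let $m(b)=(j^*)'(b)$ be the inverse function of $j'$. For $|b|/k$ small we have $j^*(b)=b^2/\kappa+O(|b|^3/k^2)$. We call a sequence $B\in\Sym$ \textit{tame} if
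\[|B|=O(\sqrt{ks}),\qquad\tr B=O(k),\qquad m(\lambda_{\max}(B))=O(1).\]
If $\tr M=0$ and $I(M)=O(s)$, then $B=j'(M)$ is tame. Indeed, by \eqref{eq:j} the eigenvalues $m$ of $M$ are bounded, and $1+m$ and $1-\theta m$ are bounded away from zero. Hence $j'(m)=\kappa m/2+O(km^2)$, while $|M|^2=O(s/k)$ by \eqref{eq:hs}.

We use the invariant metric on $G_{n,k}$ in which a tangent vector is a linear map $H\to H^\perp$ with its Hilbert--Schmidt norm. The Ricci curvature is $n-2$, so every $1$-Lipschitz function $F$ satisfies (see \cite{ledoux})
\begin{equation}\label{eq:conc}
\bE e^{u(F-\bE F)}\leq e^{Cu^2/n},\qquad\bE e^{cn(F-\bE F)^2}\leq2.
\end{equation}
Let $F_B(H)=\dprod B{W_H}$. Differentiating along rotations of a unit vector of $H$ towards a unit vector of $H^\perp$, and using \eqref{eq:grupel} with $\ell=1$ for the variance, we find
\begin{equation}\label{eq:eigen}
\nabla F_B=\frac{2n}kP_{H^\perp}BP_H,\quad\Delta F_B=-2nF_B,\quad\var F_B=\frac{2+O(1/n)}\kappa\left(|B|^2-\frac{(\tr B)^2}n\right).
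\end{equation}
Also, $W_H=\bE[GG^T/k-\Id\mid H]$. If the eigenvalues $b_i$ of $B$ are less than $k/2$, Jensen's inequality gives
\begin{equation}\label{eq:wishart}
\log Z(B)\leq\sum_i\left(-\frac k2\log\left(1-\frac{2b_i}k\right)-b_i\right).
\end{equation}
We write $\nu_B$ for the probability measure on $G_{n,k}$ with density $e^{F_B}/Z(B)$.

\begin{prop}\label{prop:laplace}
If $B$ is tame, then $\log Z(B)=\tr j^*(B)+o(s)$.
\end{prop}

\begin{proof}
We may assume that $B$ is diagonal, with $|b_1|\geq|b_2|\geq\cdots$. Passing to a subsequence, we assume that $\theta$, $s/k$ and each $b_i/k$ converge. Put $\beta_i=\lim|b_i|/k$. Then $\sum\beta_i^2<\infty$, so $\sqrt r\beta_{r+1}\to0$ as $r\to\infty$. If $s=o(k)$ take $r=0$, and otherwise fix a large $r$. Write $B=B_1+B_2$, where $B_1$ contains the first $r$ eigenvalues, and let $\omega=\opn{B_2}/k\to\beta_{r+1}$. Below, the constants in $O(\cdot)$ do not depend on $r$, while $o(\cdot)$ refers to a fixed $r$.

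\textit{The large eigenvalues.} The $r\times r$ corner of $P_H$ has the matrix Beta distribution \cite[Section 3.3]{muirhead}. Therefore the corner $Y$ of $W_H$ has density proportional to
\[\det(\Id+Y)^{(k-r-1)/2}\det(\Id-\theta Y)^{(n-k-r-1)/2}.\]
The logarithm of this expression, divided by $k$, is concave and converges locally uniformly to $-\tr j_\infty(Y)$, where $j_\infty=\lim j/k$. By tameness, the numbers $m(b_i)$, $i\leq r$, converge to interior points of the domain of $j_\infty$. These limits form the diagonal matrix at which $\lim\dprod{B_1/k}Y-\tr j_\infty(Y)$ has its strict maximum. Laplace's method for concave exponents, applied to the integral and to the normalizing constant, yields
\begin{equation}\label{eq:large}
\log Z(B_1)=\tr j^*(B_1)+o(s).
\end{equation}

\textit{An entropy bound.} Let $B^t=B_1+tB_2$ for $0\leq t\leq1$. There is $\delta>0$, independent of $r$, with $\log Z((1+\delta)B^t)=O(s)$. If $\lim\theta>0$, then $n=O(k)$ and this follows from \eqref{eq:conc}, as $F_{B^t}$ is $(2n|B|/k)$-Lipschitz. If $\theta\to0$, then tameness gives $\lambda_{\max}(B)\leq(1-2\delta)k/2$ for some $\delta>0$, and we use \eqref{eq:wishart}. Write $\bE_t$ for expectation under $\nu_{B^t}$. Since $\log Z$ is convex and nonnegative,
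\[D(\nu_{B^t}\|\bP)\leq\bE_tF_{B^t}\leq\delta^{-1}\log Z((1+\delta)B^t)=O(s).\]
Consequently $\bE_tF\leq O(s)+\log\bE e^F$ for every function $F$.

\textit{The small eigenvalues.} Integrating by parts and using \eqref{eq:eigen} and $B_1B_2=0$,
\[\frac d{dt}\log Z(B^t)=\bE_tF_{B_2}=\frac1{2n}\bE_t\dprod{\nabla F_{B_2}}{\nabla F_{B^t}}=t\,\bE_t\psi^2-\bE_t\chi,\]
where
\[\psi=\frac{\sqrt{2n}}k|P_{H^\perp}B_2P_H|,\qquad\chi=\frac{2n}{k^2}\tr(B_1P_HB_2P_H).\]
By \eqref{eq:eigen}, $\bE\psi^2=\var F_{B_2}=2|B_2|^2/\kappa+o(s)$, which is $O(s)$. The function $\psi$ is $C\omega\sqrt n$-Lipschitz. So \eqref{eq:conc} and the entropy bound give $\var\psi=O(\omega^2)$ and $\bE_t(\psi-\bE\psi)^2=O(\omega^2s)$. It follows that
\[\bE_t\psi^2=2|B_2|^2/\kappa+O(\omega s)+o(s).\]
Next, $|\chi|\leq2\omega\sum_{i\leq r}|b_i|\,(1+(W_H)_{ii})$. The entropy bound and \eqref{eq:wishart}, applied to $F=k(W_H)_{ii}/4$, show that $\bE_t(W_H)_{ii}=O(1)$. Hence $|\bE_t\chi|=O(\omega\sqrt r|B|)$. This term vanishes if $r=0$, and it is $O(\omega\sqrt r\,s)$ otherwise.

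Integrate over $t$, add \eqref{eq:large}, and use $\tr j^*(B_2)=|B_2|^2/\kappa+O(\omega s)$. We obtain
\[\limsup\frac1s\left|\log Z(B)-\tr j^*(B)\right|=O\left((1+\sqrt r)\beta_{r+1}\right).\]
If $s=o(k)$ then $\beta_1=0$, and otherwise we let $r\to\infty$.
\end{proof}

\begin{cor}\label{cor:ldp}
\begin{enumerate}
\item[(i)] Let $E\subseteq G_{n,k}$ have probability $e^{-h}$, where $h=O(s)$. Then $M=\bE[W_H\mid H\in E]$ satisfies $I(M)\leq h+o(s)$.
\item[(ii)] Let $\tr M=0$ and $I(M)=O(s)$, and let $\Pi$ be an orthogonal projection on $\Sym$ of bounded rank. Then for every fixed $\delta>0$,
\[\bP\left(|\Pi(W_H-M)|\leq\delta\sqrt{s/k}\right)\geq e^{-I(M)-o(s)}.\]
\end{enumerate}
\end{cor}

\begin{proof}
(i) The matrix $M$ is traceless, with spectrum in $(-1,1/\theta)$. Suppose that $I(M)>h+\delta s$ along a subsequence, for some $\delta>0$. Choose $0<a<1$ with $I(aM)=h+\delta s$, and let $B=j'(aM)$. Then $B$ is tame and $\dprod BM\geq0$. By Jensen's inequality,
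\[\log Z(B)\geq\dprod BM-h\geq\dprod B{aM}-h=\tr j^*(B)+\delta s,\]
which contradicts Proposition \ref{prop:laplace}.

(ii) Let $B=j'(M)$, and let $B'=B+u\sqrt{ks}\,A$, where $A$ is traceless, $|A|\leq1$ and $u>0$ is a small constant. The lower bound on $j''$ shows that $1/(1+m(b))$ is $(2/k)$-Lipschitz in $b$. Hence $B'$ is tame, and $(j^*)''=O(1/k)$ on an interval containing the spectra of $B$ and $B'$, uniformly for small $u$. By Klein's trace inequality,
\[\tr j^*(B')\leq\tr j^*(B)+u\sqrt{ks}\dprod AM+O(u^2s).\]
Proposition \ref{prop:laplace} and Markov's inequality give
\[\nu_B\left(\dprod A{W_H-M}>\delta\sqrt{s/k}\right)\leq\exp\left(-u\delta s+O(u^2s)+o(s)\right),\]
which tends to zero if $u$ is small compared with $\delta$. As $W_H-M$ is traceless, it follows that $\sqrt{k/s}\dprod A{W_H-M}\to0$ in $\nu_B$-probability for every bounded sequence $A\in\Sym$. Apply this to an orthonormal basis of the range of $\Pi$ and to $B/\sqrt{ks}$. With $\nu_B$-probability tending to one, the event in (ii) holds and the density of $\nu_B$ is at most $\exp(\dprod BM-\tr j^*(B)+o(s))=e^{I(M)+o(s)}$.
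\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\eps$. It suffices to show that along any sequence of examples with $s\to\infty$ both inequalities eventually hold. Apply Proposition \ref{prop:finite} with $\eps/4$ and $\Lambda=3/\eps$, and let $\mathcal B$ be the exceptional event in part (a). Recall that $\sqrt{s/k}=1/d$. For every fixed $K'$ there is $\delta>0$, independent of the example, such that $|\Phi(M)-\Phi(M')|\leq\eps/4$ whenever $|\Pi M|\leq K'/d$ and $|\Pi(M-M')|\leq\delta/d$.

For the upper bound, we may assume that $\bP(R_kf\in S)=e^{-h}$ with $h\leq s/\eps$. Cover the ball of radius $K/d$ in the range of $\Pi$ by a bounded number of balls of diameter $\delta/d$. We find an event $E\subseteq\{R_kf\in S\}\setminus\mathcal B$ of probability $e^{-h-O(1)}$ on which $\Pi W_H$ lies in one of these balls. Let $M=\bE[W_H\mid H\in E]$. Then $\Pi M$ lies in the same ball, $\tr M=0$, and $I(M)\leq h+o(s)<\Lambda s$ by Corollary \ref{cor:ldp}(i). For $H\in E$, consecutive terms in the list
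\begin{equation}\label{eq:chain}
R_kf(H),\qquad\Phi(W_H),\qquad\Phi(M),\qquad\int f\,d\sigma_M
\end{equation}
differ by at most $\eps/4$. Thus $\int f\,d\sigma_M\in S_\eps$, and $J_f(S_\eps)\leq h+o(s)$.

For the lower bound, we may assume that $J_f(S)<s/\eps$. Choose a traceless $M$ with $\int f\,d\sigma_M\in S$ and $I(M)\leq J_f(S)+1$. By \eqref{eq:hs}, $|M|=O(1/d)$. By Corollary \ref{cor:ldp}(ii), the event $\{|\Pi(W_H-M)|\leq\delta/d\}\setminus\mathcal B$ has probability at least $e^{-J_f(S)-o(s)}-3e^{-\Lambda s}$. On this event \eqref{eq:chain} shows that $R_kf\in S_\eps$.
\end{proof}

The theorem also describes what a rare event looks like from a point of $H$. The following may be viewed as a de Finetti theorem which is uniform in $n$; compare the finite de Finetti theorems for orthogonally invariant matrices in \cite{del}.

\begin{cor}
For every $0<\eps<1$ there exists $k_0$ with the following property. Let $k_0\leq k\leq(1-\eps)n$, and let $E\subseteq G_{n,k}$ have probability $e^{-h}$, where $h\leq k/\eps$. Then the measure $\bE[\sigma_H\mid H\in E]$ is within total variation distance $\eps$ of a mixture of measures $\sigma_M$ with $I(M)\leq h+\eps k$.
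\end{cor}

\begin{proof}
Let $0\leq g\leq1$ and $f=(1+g)/(1+\int g\,d\sigma)\leq2$. Let $a$ be the supremum of $\int f\,d\sigma_M$ over $I(M)\leq h+\eps k$. Theorem \ref{thm:main}, with $d=1$ and $\eps'=\eps/8$, gives $\bP(R_kf\geq a+\eps')\leq\eps'e^{-h}$ for large $k$. Hence $\bE[R_kf\mid H\in E]\leq a+3\eps'$, and the corresponding inequality for $g$ holds with error $6\eps'$. The Hahn--Banach theorem in $L^1(\sigma)$ completes the proof.
\end{proof}

\section{Extremal Sets}\label{sec:extremal}

\begin{proof}[Proof of Corollary \ref{cor:quadric}]
We may assume that $\sigma(A)<1$ and that $\bP(X_A\geq t)=e^{-h}$ with $h\leq s/\eps$. Use Theorem \ref{thm:main} with $\eps/3$. Its upper bound provides a traceless $M$ with $\sigma_M(A)\geq(t-\eps/3)\sigma(A)$ and $I(M)\leq h+\eps s/3+1$. The density of $\sigma_M$ is a decreasing function of $\dprod{(\Id+M)^{-1}x}x$. So among the sets of measure $\sigma(A)$, the measure $\sigma_M$ is maximized by a quadric cone $Q$. The lower bound of the theorem, applied to $Q$, gives
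\[\bP(X_Q\geq t-\eps)\geq e^{-h-2\eps s/3-1}-e^{-3s/\eps}\geq e^{-h-\eps s}\]
for large $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
Let $s=k/d^2$ and $f=1_A/\sigma(A)\leq e^d$. Suppose that $I(M)=O(s)$. Then $|M|=O(1/d)$ and $I(M)=(1+o(1))\kappa|M|^2/4$. Let $\rho=d\gamma_M/d\gamma$. In terms of the eigenvalues $m_i$ of $M$,
\[\int\rho^q\,d\gamma=\prod_i(1+m_i)^{-(q-1)/2}\left(1-(q-1)m_i\right)^{-1/2}\qquad\text{if }|q-1|\,|M|<1.\]
Fix $\delta>0$ and let $q=(|M|+\delta/d)^{-1}$, which is of order $d$. The linear terms in the logarithm of the product cancel, so $\int\rho^{\pm q}d\gamma=O(1)$. Jensen's inequality for the probability measure $f\,d\gamma$ gives
\[\left(e^d\int\rho^{-q}d\gamma\right)^{-1/q}\leq\int f\rho\,d\gamma\leq\left(e^d\int\rho^qd\gamma\right)^{1/q}.\]
Since $\delta$ is arbitrary, $|\log\int f\,d\sigma_M|\leq d|M|+o(1)$. If $|\int f\,d\sigma_M-1|>t-\eps>0$, it follows that $I(M)\geq(1-o(1))\kappa\log^2(1+t-\eps)/(4d^2)$. Theorem \ref{thm:main} gives the upper bound on letting $\eps\to0$.

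For the lower bound, let $Y=\sqrt{n-1}\,x_1/(1-x_1^2)^{1/2}$. Under $\sigma$ its density is proportional to $(1+y^2/(n-1))^{-n/2}$. Let $A=\{Y\geq y_0\}$ be the cap of measure $e^{-d}$. Since $d\to\infty$ and $d=o(n)$, we have $y_0^2=(2+o(1))d$. Take
\[M=\frac ud\,\mathrm{diag}\left(1,-\frac1{n-1},\ldots,-\frac1{n-1}\right),\qquad u=\log(1+t+2\eps).\]
Passing from $\sigma$ to $\sigma_M$ multiplies $Y$ by $\lambda=1+(1+o(1))u/(2d)$. The ratio of the densities of $\lambda Y$ and $Y$ is increasing for $y>0$, and at $y_0$ it equals $e^{u+o(1)}$. Thus $\sigma_M(A)/\sigma(A)\geq1+t+\eps$ eventually, while $I(M)=(1+o(1))\kappa u^2/(4d^2)$. Apply the lower bound of Theorem \ref{thm:main} and let $\eps\to0$.
\end{proof}

The constant $\pi$ in the second part comes from the fact that the ratio of the $L^1$ and $L^2$ norms of a centered Gaussian quadratic form is at most that of a Gaussian variable. We prove this by integrating along the path of steepest descent, a device used for gamma convolutions by Bondesson \cite{bondesson}.

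\begin{prop}\label{prop:l1}
Let $N\in\Sym$ be traceless, and let $g(z)=\dprod{Nz}z$. Then $\norm g_1\leq\sqrt{2/\pi}\norm g_2$.
\end{prop}

\begin{proof}
Normalize $\norm g_2=1$. The eigenvalues $a_i$ of $2N$ satisfy $\sum a_i=0$ and $\sum a_i^2=2$. The cumulant generating function of $g$ is
\[\Psi(\zeta)=-\frac12\sum_i\log(1-a_i\zeta)=\frac12\sum_ia_i^2\int_0^1\frac{u\,du}{\zeta^{-1}(\zeta^{-1}-ua_i)}.\]
It is holomorphic near $0$ and in the upper half plane, where the second expression gives
\begin{equation}\label{eq:pick}
|\Psi(\zeta)|\leq\tfrac12|\im\zeta^{-1}|^{-2}.
\end{equation}
We have $\im\Psi'(\zeta)=\frac12\im\zeta\sum_ia_i^2|1-a_i\zeta|^{-2}>0$. So for $y>0$ the function $x\mapsto\im\Psi(x+iy)$ is strictly increasing. As the $a_i$ take both signs, it has a unique zero $x(y)$, which depends smoothly on $y$. Since $\Psi(\zeta)=\zeta^2/2+O(\zeta^3)$, we have $x(y)=O(y^2)$ as $y\to0$. Along the curve $\Gamma=\{x(y)+iy\}$ the function $\Psi$ is real and has nonzero derivative, so it decreases from $0$ to $-\infty$. Parametrize $\Gamma$ by $\Psi=-w^2/2$, $w>0$.

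The Fourier formula for the absolute value reads
\[\norm g_1=\frac2\pi\int_0^\infty\frac{1-\mathrm{Re}\,e^{\Psi(it)}}{t^2}\,dt=-\frac2\pi\im\int_0^{i\infty}\frac{1-e^{\Psi(\zeta)}}{\zeta^2}\,d\zeta.\]
The last integrand is bounded near $0$ and is $O(|\zeta|^{-2})$ at infinity, so we may move the contour to $\Gamma$. Integrating by parts and using \eqref{eq:pick},
\[\norm g_1=\frac2\pi\int_0^\infty|\im\zeta^{-1}|\,we^{-w^2/2}dw\leq\frac2\pi\int_0^\infty e^{-w^2/2}dw=\sqrt{\frac2\pi}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Let $s=kt^2$. The Hermite component of degree two of $1_A$ has the form $g(z)=\dprod{Nz}z$ with $\tr N=0$, because $1_A(z)$ is independent of $|z|$. Also $\bE[g(z_1)\mid H]=\dprod N{W_H}$. Apply Proposition \ref{prop:truncate} with $L=1$, $d=1$ and $h=\Lambda s$ to $f=(1+1_A)/(1+\sigma(A))$. For every fixed $\Lambda$ we get, eventually,
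\begin{equation}\label{eq:linear}
\bP\left(|\sigma_H(A\cap H)-\sigma(A)-\dprod N{W_H}|>C\Lambda t^2\right)\leq2e^{-\Lambda s}.
\end{equation}
We take $\Lambda$ large, so that this probability is negligible, and note that $t^2=o(t)$.

By Proposition \ref{prop:l1},
\[\norm g_2^2=\int1_Ag\,d\gamma\leq\frac12\norm g_1\leq\frac{\norm g_2}{\sqrt{2\pi}}.\]
Since $\norm g_2^2=2|N|^2$, this says that $|N|^2\leq1/(4\pi)$. The matrices $B=\pm2\pi\kappa tN$ are tame, and $\opn B=o(k)$. So Proposition \ref{prop:laplace} gives $\log Z(B)=|B|^2/\kappa+o(s)\leq\pi\kappa t^2+o(s)$. By Markov's inequality,
\[\bP\left(|\dprod N{W_H}|\geq t-C\Lambda t^2\right)\leq\exp\left(-2\pi\kappa t^2+\pi\kappa t^2+o(s)\right),\]
and the upper bound follows from \eqref{eq:linear}.

For the lower bound, let $g_0=x_1^2+\cdots+x_m^2-x_{m+1}^2-\cdots-x_{2m}^2$ and $A=\{g_0\geq0\}$. By the central limit theorem, $\norm g_2\geq\int1_Ag_0\,d\gamma/\norm{g_0}_2\to1/\sqrt{2\pi}$. Hence $|N|^2\to1/(4\pi)$. For fixed $\delta>0$, the matrix $M=(1+\delta)tN/|N|^2$ has $\dprod NM=(1+\delta)t$ and $I(M)=(1+\delta)^2(\pi+o(1))\kappa t^2$. Apply Corollary \ref{cor:ldp}(ii), with $\Pi$ the projection onto the span of $N$, then use \eqref{eq:linear} and let $\delta\to0$.
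\end{proof}

The extremal sets in Theorem \ref{thm:sharp} lie at opposite ends of one family: the first depends on a single coordinate, and the second on half of them. Corollary \ref{cor:quadric} shows that the intermediate regimes are governed by quadric cones, but it does not identify which ones.

\begin{question}
Can the quadric cone in Corollary \ref{cor:quadric} always be chosen of the form $\{x_1^2+\cdots+x_m^2\geq a\}$ for some $m$ and $a$?
\end{question}

\end{document}
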